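\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{axiom}{Axiom}

\newcommand{\RR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}

\title{Transitivity, desirability and lexicographic social rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social ranking solution turns a ranking of the coalitions of $n$ players into a total relation on the players. Aleandri, Fritz and Moretti characterized the \emph{lex-cel} by strict desirability, symmetry, coalitional anonymity and independence from the worst set, and the \emph{dual-lex} by the dual axioms. They asked which axioms make a solution transitive.

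For every fixed $n\ge3$, we prove that exactly five transitive solutions are symmetric and coalitionally anonymous: lex-cel, dual-lex, their inverses and total indifference. Hence, under the first three axioms above, transitivity is equivalent to independence from the worst or from the best set. The list of five is unchanged when only rankings with at most $L$ equivalence classes are admitted, provided that $L\ge4$. For $L=3$, the transitive solutions satisfying those three axioms form a one-parameter family of scoring rules.

On the full domain we also remove the symmetry assumptions. A transitive solution satisfying strict desirability and coalitional anonymity refines lex-cel or dual-lex. If coalitional anonymity is replaced by a separability property, which all five solutions studied by Aleandri, Fritz and Moretti share, then the restriction to rankings without ties is one of exactly $2^n-2$ explicit rules.
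\end{abstract}

\noindent\textbf{Keywords}: Social ranking, Transitivity, Desirability, Coalitional anonymity, Multi-valued simple games

\section{Introduction}\label{sec:intro}

A player is more desirable than another when putting the first in the place of the second never weakens a coalition \cite{Isbell}. This relation is transitive, but it leaves many pairs of players uncompared. The \emph{social ranking problem} \cite{MO} asks for a rule that compares all pairs, using only a ranking of the coalitions. Completing the desirability relation may destroy its transitivity, as happens with the CP-majority \cite{Haret}. Other completions remain transitive, such as the lex-cel and the dual-lex \cite{BLM} and the solutions $L^{(1)}$ and $L^{(1)}_*$ \cite{Algaba}.

Aleandri, Fritz and Moretti \cite{AFM} characterized each of these five solutions using strict desirability. Their Theorem 4.2 says that lex-cel is the only solution satisfying strict desirability (SDes), symmetry (Sym), coalitional anonymity (CA) and independence from the worst set (IWS).\footnote{All references to \cite{AFM} are to the arXiv version of April 2024.} Their Theorem 4.3 obtains dual-lex with independence from the best set (IBS) in place of IWS. They leave open which axioms ensure transitivity.

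The axiom IWS is itself of a lexicographic nature: a strict decision cannot be overturned by finer information on the worst coalitions. It also appears in the characterizations of lex-cel in \cite{BLM,Algaba,SAM25}. Other characterizations rely on sabotage-proofness \cite{SHsab}, or on consistency conditions for a variable family of feasible coalitions \cite{SH,SAM26}. Among these, the closest to our work is that of Suzuki and Horita \cite{SH}, who obtain lex-cel and dual-lex together from consistency, neutrality, weak coalitional anonymity and a dominance condition.

We show that, in the model of \cite{AFM}, no requirement of these kinds is needed for transitive solutions. The number $n\ge3$ of players is fixed throughout.
\begin{enumerate}
\item Transitivity, Sym and CA leave exactly five solutions, and only lex-cel and dual-lex among them satisfy SDes. This holds on the domain of rankings with at most $L$ classes for every $L\ge4$, and in particular on the full domain (Theorem \ref{th:five}). In the characterization of \cite{BLM}, where transitivity is part of the definition of a solution, IWS therefore serves only to exclude dual-lex.
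\item The bound $L\ge4$ is sharp. For $L=3$ we list and count all transitive solutions satisfying SDes, Sym and CA (Theorem \ref{th:three}).
\item On the full domain, transitivity, SDes and CA force a refinement of lex-cel or of dual-lex. Here transitivity may be replaced by monotonicity together with the absence of strict cycles of length three (Theorem \ref{th:refine}). Moreover, Sym can be deleted from Theorems 4.2 and 4.3 of \cite{AFM} (Corollary \ref{cor:equiv}).
\item Without any symmetry or anonymity, a transitive solution on the full domain that satisfies SDes and separability coincides on linear orders with one of exactly $2^n-2$ rules (Theorem \ref{th:linear}). Adding IWS or IBS, and the size-based desirability axiom of \cite{AFM}, characterizes $L^{(1)}$ or $L^{(1)}_*$ (Theorem \ref{th:L1}).
\end{enumerate}

These results have classical relatives. D'Aspremont and Gevers \cite{dAG} proved that an anonymous, strongly Paretian and separable welfare ordering that uses only comparisons of utility levels is leximin or leximax. They assume separability and use real-valued utilities. In Theorem \ref{th:five} separability is a conclusion, and four levels suffice. It comes from the way coalitions overlap: the coalition $\{i,k\}$ supports both $i$ against $j$ and $k$ against $j$ (Lemmas \ref{lem:triple} and \ref{lem:cancel}). The inverse and null solutions in Theorem \ref{th:five} recall Wilson's theorem \cite{Wilson}, and combining responsiveness with acyclicity is an idea of Mas-Colell and Sonnenschein \cite{MS}. Dictatorship results for social rankings based on ceteris paribus comparisons are due to Moretti and \"Ozt\"urk \cite{MO}. Further borrowed techniques are credited where they are used. All proofs of our results are self-contained.

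Section \ref{sec:prelim} fixes the notation and Section \ref{sec:axioms} presents the axioms. Section \ref{sec:main} contains the results, and Section \ref{sec:logic} examines the role of the hypotheses. Section \ref{sec:case} returns to the bicameral legislature considered in \cite{AFM}, and Section \ref{sec:final} lists some open points.

\section{Notations and preliminary notions}\label{sec:prelim}

Let $N=\{1,\dots,n\}$, with $n\ge3$, and put $m=2^{n-2}$. A \emph{coalition} is a non-empty subset of $N$. We abbreviate $S\cup\{i\}$ to $S\cup i$. A \emph{coalitional ranking} is a total preorder $\succsim$ on the coalitions, and its equivalence classes are written $\Sigma_1\succ\dots\succ\Sigma_l$. It is \emph{linear} if every class has one element. Let $\RR$ be the set of all coalitional rankings and $\RR_L$ the set of those with $l\le L$, so that $\RR=\RR_{2^n-1}$. A real function $v$ on the coalitions \emph{induces} the ranking in which $C\succsim D$ if and only if $v(C)\ge v(D)$.

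\begin{definition}
A \emph{solution} on $\RR_L$ assigns to each $\succsim\in\RR_L$ a total binary relation $R^\succsim$ on $N$, with asymmetric part $P^\succsim$ and symmetric part $I^\succsim$. The \emph{comparison of $i$ with $j$} is $1$, $0$ or $-1$ according as $iP^\succsim j$, $iI^\succsim j$ or $jP^\succsim i$.
\end{definition}

Let $i_h$ be the number of coalitions of $\Sigma_h$ that contain $i$, and let $M^i_{sh}$ be the number of those that have size $s$.

\begin{definition}[\cite{BLM,Algaba}]
The \emph{lex-cel} $R_{le}$ strictly prefers $i$ to $j$ if $i_h>j_h$ at the first index $h$ with $i_h\ne j_h$. The \emph{dual-lex} $R_d$ does so if $i_h<j_h$ at the last such index.

The solution $L^{(1)}$ takes the first column $h$ in which $M^i$ and $M^j$ differ, and the least $s$ with $M^i_{sh}\ne M^j_{sh}$, and strictly prefers the player with the larger entry. The solution $L^{(1)}_*$ takes the last such column and the least such $s$, and strictly prefers the player with the smaller entry.

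In all four cases the players are indifferent if no difference is found.
\end{definition}

The \emph{inverse} of a solution changes the sign of every comparison. The \emph{dual} applies the inverse to the reversed coalitional ranking. Duality exchanges $R_{le}$ with $R_d$, and $L^{(1)}$ with $L^{(1)}_*$. The \emph{null} solution always declares all players indifferent.

\begin{definition}
For $0<\alpha<1$, the solution $R_\alpha$ on $\RR_3$ ranks the players by the score $i_1+\alpha i_2$, where $i_2=0$ if $l=1$.
\end{definition}

\begin{example}\label{ex:basic}
Let $n=3$ and, omitting braces, consider $123\sim12\sim13\succ23\sim2\succ1\sim3$. Players $1$ and $2$ have occurrence vectors $(3,0,1)$ and $(2,2,0)$. Lex-cel prefers $1$ and dual-lex prefers $2$. The solution $R_\alpha$ prefers $1$ if $\alpha<1/2$, prefers $2$ if $\alpha>1/2$, and is indifferent if $\alpha=1/2$.
\end{example}

A coalition \emph{discriminates} $i$ and $j$ if it contains exactly one of them. Such coalitions come in $m$ pairs $S\cup i$, $S\cup j$ with $S\subseteq N\setminus\{i,j\}$, the \emph{CP-comparisons} of \cite{Haret}. We call the two members of a pair \emph{contested} if they are not indifferent.

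\begin{definition}\label{def:linear}
Let $\emptyset\ne Z\subseteq\{1,\dots,n-1\}$. On linear rankings, define the following rules.
\begin{itemize}
\item $R_Z^\up$ prefers $i$ to $j$ if the best discriminating coalition with size in $Z$ contains $i$.
\item $R_Z^\dn$ prefers $i$ to $j$ if the worst discriminating coalition with size in $Z$ contains $j$.
\item $E_1$ and $E_2$ put the players $i$ with $\{i\}\succ N\setminus\{i\}$ above all other players. Inside each of the two groups, $E_1$ prefers $i$ to $j$ if $\{i\}\succ\{j\}$, and $E_2$ does so if $N\setminus\{j\}\succ N\setminus\{i\}$.
\end{itemize}
\end{definition}

\section{Properties for social rankings}\label{sec:axioms}

Each axiom is imposed for all distinct players $i,j$ and all rankings in the domain of the solution. We begin with the requirements of rationality.

\begin{axiom}[Transitivity (TR) and Triple Acyclicity (TA)]
TR requires $R^\succsim$ to be transitive. TA requires only that $iP^\succsim j$, $jP^\succsim k$ and $kP^\succsim i$ never hold together.
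\end{axiom}

The next three axioms are common to the characterizations of lex-cel and dual-lex in \cite{AFM}.

\begin{axiom}[Strict Desirability (SDes)]
If $S\cup i\succsim S\cup j$ for all $S\subseteq N\setminus\{i,j\}$, strictly for some $S$, then $iP^\succsim j$.
\end{axiom}

\begin{axiom}[Symmetry (Sym)]
If $S\cup i\sim S\cup j$ for all $S\subseteq N\setminus\{i,j\}$, then $iI^\succsim j$.
\end{axiom}

\begin{axiom}[Coalitional Anonymity (CA)]
Let $\pi$ permute the coalitions that discriminate $i$ and $j$, sending those that contain $i$ to those that contain $i$. If $C\succsim D\Leftrightarrow\pi(C)\succsim'\pi(D)$ for all discriminating $C,D$, then the comparison of $i$ with $j$ is the same at $\succsim$ and at $\succsim'$.
\end{axiom}

The version of CA in \cite{BLM,AFM} permutes the coalitions of one player at a time, and its premise concerns only comparisons between a coalition of $i$ and a coalition of $j$.\footnote{As in the proofs of \cite{AFM}, we read both its premise and its conclusion as preserving strict preferences and indifferences.} Applied once to each player, it implies the version above. Our uniqueness results therefore hold under the original axiom as well.

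The following axiom adapts the elimination of indifferent individuals from welfare theory \cite{dAG}. It will be used only in place of CA.

\begin{axiom}[Separability (Sep)]
If $\succsim$ and $\succsim'$ have the same contested coalitions for $i$ and $j$, and order them in the same way, then the comparison of $i$ with $j$ is the same at $\succsim$ and at $\succsim'$.
\end{axiom}

Sep allows the names and the sizes of coalitions to matter. The CP-majority, which counts the CP-comparisons won by each player, satisfies it. So do $R_{le}$, $R_d$, $L^{(1)}$ and $L^{(1)}_*$, because the coalitions that are not contested cancel in $M^i-M^j$. Each of CA and Sep implies that only the order on the discriminating coalitions matters, a property called independence of nondiscriminating sets in \cite{Suzuki}.

The remaining axioms come from \cite{BLM,AFM}. We need monotonicity only for one coalition at a time.

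\begin{axiom}[Monotonicity (M)]
Let $v$ induce $\succsim$, and suppose that raising the value of one coalition containing $i$ but not $j$ induces a different ranking $\succsim'$. If $iI^\succsim j$, then $iP^{\succsim'}j$.
\end{axiom}

\begin{axiom}[Independence from the Worst Set (IWS) and from the Best Set (IBS)]
IWS requires that, if $l\ge2$ and $iP^\succsim j$, this strict preference survives every subdivision of $\Sigma_l$ into consecutive classes. IBS requires the same for $\Sigma_1$.
\end{axiom}

\begin{axiom}[$k$-Desirability on a Dichotomous ranking ($k$-DD)]
Let $l=2$. Suppose that each of $i$ and $j$ strictly wins some CP-comparison, and that there is no coalition size at which both do. Then the player who wins at the smallest size is strictly preferred.
\end{axiom}

Duality preserves TR, SDes, Sym, CA, Sep and $k$-DD, and it exchanges IWS with IBS.

\section{Main results}\label{sec:main}

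\subsection{Comparing three players}\label{sec:triple}

Let $R$ satisfy CA or Sep. We use values in $V=\{1,\dots,L\}$ when the domain is $\RR_L$. On the full domain we may take $V=\mathbb R$ instead, and we do so from Section \ref{sec:nosym} on. Larger values are better.

Put $K=\{3,\dots,n\}$ and call its $m$ subsets \emph{coordinates}. A \emph{profile} is a pair $z=(x,y)$ of vectors in $V^{2^K}$, and its \emph{opposite} is $\bar z=(y,x)$. At a coordinate $S$ the profile has a \emph{gain} over $[y_S,x_S]$ if $x_S>y_S$, a \emph{loss} over $[x_S,y_S]$ if $x_S<y_S$, and a \emph{tie} otherwise.

For a permutation $\sigma$ of $N$, let $f_\sigma(z)$ be the comparison of $\sigma(1)$ with $\sigma(2)$ in the ranking induced by any $V$-valued $v$ such that
\[
v(\sigma(S\cup1))=x_S,\qquad v(\sigma(S\cup2))=y_S\qquad(S\subseteq K).
\]
This is well defined and depends only on the relative order of the entries of $z$. We call the latter fact \emph{ordinal invariance}. The functions $f_\sigma$ determine $R$. With permutations composed from right to left, we have
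\begin{equation}\label{eq:odd}
f_{\sigma(1\,2)}(\bar z)=-f_\sigma(z).
\end{equation}
Under CA, the entries of $x$ and of $y$ may be rearranged independently. Under Sep, the values at which ties occur are irrelevant.

For $k\in K$ and $u,u'\in V^{2^K}$, let $[u,u']_k$ be the profile whose pair at $S$ is
\[
(u_S,u'_S)\ \text{ if }k\notin S,\qquad\qquad(u'_S,u_S)\ \text{ if }k\in S.
\]
For each $k$, every profile has exactly one such representation.

\begin{lemma}\label{lem:triple}
Let $k\in K$ and let $\rho$ be the cycle $1\mapsto2\mapsto k\mapsto1$. For all $\sigma$ and $u,u',u''$ there is a ranking in the domain at which the comparisons of $\sigma(1)$ with $\sigma(2)$, of $\sigma(2)$ with $\sigma(k)$, and of $\sigma(1)$ with $\sigma(k)$ are, respectively,
\[
f_\sigma([u,u']_k),\qquad f_{\sigma\rho}([u',u'']_k),\qquad f_{\sigma(2\,k)}([u,u'']_k).
\]
\end{lemma}
\begin{proof}
After renaming the players, we may assume that $\sigma$ is the identity. Put $u^1=u$, $u^2=u'$ and $u^k=u''$. For $T\subseteq K\setminus\{k\}$ and $\{p,q,r\}=\{1,2,k\}$, set
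\[
v(T\cup p)=u^p_T,\qquad v(T\cup\{q,r\})=u^p_{T\cup k},
\]
and give the other coalitions any values in $V$. Let $\tau$ send $(1,2,k)$ to $(p,q,r)$ and fix the other players. The pair $T\cup p$, $T\cup q$ has values $(u^p_T,u^q_T)$, and the pair $T\cup\{r,p\}$, $T\cup\{r,q\}$ has values $(u^q_{T\cup k},u^p_{T\cup k})$. So the comparison of $p$ with $q$ is $f_\tau([u^p,u^q]_k)$.
\end{proof}

Note that $\rho(1\,k)=(2\,k)$, and that the transpositions $(1\,k)$ and $(2\,k)$, with $k\in K$, generate all permutations of $N$.

\begin{lemma}\label{lem:neutral}
Let $R$ satisfy TR, Sym, and CA or Sep. Then $f=f_\sigma$ does not depend on $\sigma$, and $f(\bar z)=-f(z)$. For each $k\in K$, the relation $f([u,u']_k)\ge0$ is a total preorder on $V^{2^K}$.
\end{lemma}
\begin{proof}
Taking $u'=u''$ in Lemma \ref{lem:triple}, Sym and TR give $f_\sigma=f_{\sigma(2\,k)}$. Taking $u=u'$, they give $f_{\sigma\rho}=f_{\sigma\rho(1\,k)}$. Since $\sigma$ and $k$ are arbitrary, all the $f_\sigma$ coincide. The other assertions follow from \eqref{eq:odd} and Lemma \ref{lem:triple}.
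\end{proof}

\begin{lemma}\label{lem:cancel}
Let $R$ satisfy TR and Sym, and let $S\ne T$ be coordinates. Assume either CA, or Sep and $|S|=|T|$. If $x_S=y_T=c$, then replacing both entries by another value $c'$ does not change $f(x,y)$.
\end{lemma}
\begin{proof}
Choose $k$ in exactly one of $S,T$ and write $(x,y)=[u,u']_k$. The two entries belong to the same vector $w$, which is either $u$ or $u'$. Let $w'$ be the modified vector. The profile $e=[w,w']_k$ has the pairs $(c,c')$ and $(c',c)$ at $S$ and $T$, in some order, and ties elsewhere. Thus $\bar e$ is $e$ with the coordinates $S$ and $T$ exchanged.

Under CA, this gives $f(\bar e)=f(e)$. Under Sep the same equality holds: some permutation of $K$ exchanges $S$ and $T$, the function $f$ is invariant under permutations of $K$ by Lemma \ref{lem:neutral}, and the values of the ties are irrelevant. Hence $f(e)=0$. So $w$ and $w'$ are equivalent in the preorder of Lemma \ref{lem:neutral}, and one may be substituted for the other.
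\end{proof}

\subsection{A joint characterization of the lex-cel and the dual-lex}\label{sec:five}

In this subsection and the next, $R$ satisfies TR, Sym and CA. By CA and Lemma \ref{lem:cancel}, $f$ depends only on the multisets of entries of $x$ and $y$, and a value common to both may be changed freely. For multisets $X,Y$ of the same cardinality, at most $m$, we can therefore write $f(X\mid Y)$ for the value of $f$ after padding both with common values. It depends only on the relative order of the elements of $X$ and $Y$, since we can pad with one of them. Exponents denote multiplicities, and $+$ is the sum of multisets.

\begin{lemma}\label{lem:add}
Let $z'$ be obtained from $z=(x,y)$ by replacing a multiset $A$ of entries of $x$ by $A'$, and a multiset $B$ of entries of $y$ by $B'$, where $|A|,|B|\le m/2$. If $f(z)$ and $f(A'+B\mid A+B')$ are both nonnegative (both nonpositive), then so is $f(z')$, and it is zero only if both are zero.
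\end{lemma}
\begin{proof}
Half of the coordinates contain player $3$. Rearrange $x$ so that $A$ occupies such coordinates, and $y$ so that $B$ occupies coordinates without $3$. Then $z=[u,u']_3$ and $z'=[u,u'']_3$ with the same $u$, and $[u',u'']_3$ is $(A'+B\mid A+B')$ up to common values. Now apply Lemma \ref{lem:neutral}.
\end{proof}

\begin{theorem}\label{th:five}
Let $n\ge3$ and $L\ge4$. A solution on $\RR_L$ satisfies TR, Sym and CA if and only if it is lex-cel, dual-lex, the inverse of one of these, or the null solution. In particular, lex-cel and dual-lex are the only solutions on $\RR_L$ satisfying TR, SDes, Sym and CA.
\end{theorem}
\begin{proof}
The five solutions are transitive and symmetric. They satisfy CA because they use only the sequence of nonzero differences $i_h-j_h$. Only the first two satisfy SDes.

Conversely, let $R$ satisfy the three axioms and put $\varepsilon=f(2\mid1)$, so that $f(p\mid q)=\varepsilon$ whenever $p>q$. Every profile is reached from a profile of ties by changing one entry at a time. If $\varepsilon=0$, Lemma \ref{lem:add} therefore shows that $R$ is null. If $\varepsilon=-1$, we pass to the inverse. So assume $\varepsilon=1$. By Lemma \ref{lem:add},
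\begin{equation}\label{eq:mono}
\text{raising an entry of $x$, or lowering an entry of $y$, turns $f\ge0$ into $f=1$.}
\end{equation}

Let $\beta=f(3,1\mid2,2)$, and suppose that $\beta=0$. Then $f(4,1\mid3,3)=0$, so $f(4,1\mid3,2)=1$ by \eqref{eq:mono}. Also $f(2,2\mid4,1)=0$, so $f(3,2\mid4,1)=1$. These two conclusions contradict each other, and thus $\beta\ne0$. Duality preserves $\varepsilon$ and changes the sign of $\beta$. It therefore suffices to show that $\beta=1$ implies $R=R_{le}$.

We prove by induction that
\begin{equation}\label{eq:many}
f(3,1^r\mid2^{r+1})=1\qquad(1\le r\le m-1).
\end{equation}
The case $r=1$ is $\beta=1$. Suppose that \eqref{eq:many} holds for some $r\le m-2$. Then $f(4,1^r\mid3^{r+1})=1$ by ordinal invariance, and $f(4,1^r\mid3,2^r)=1$ by \eqref{eq:mono}. Adding the common value $2$, we get
\[
f(4,2,1^r\mid3,2^{r+1})=1.
\]
Replace the $2$ on the left by $1$, and the $3$ on the right by $2$. The second profile in Lemma \ref{lem:add} is then $(3,1\mid2,2)$. Hence $f(4,1^{r+1}\mid2^{r+2})=1$, which is \eqref{eq:many} for $r+1$.

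Now take any profile and cancel its common values. If nothing remains, then $f=0$. Otherwise we obtain disjoint multisets $X,Y$ of some cardinality $r+1$, and lex-cel prefers the player whose multiset contains the largest value $t$. Say that $t\in X$. Then $(X\mid Y)$ arises from $(t,1^r\mid(t-1)^{r+1})$ by raising entries on the left and lowering entries on the right. The latter profile has $f=1$: it reduces to $(t\mid t-1)$ if $r=0$ or $t=2$, and \eqref{eq:many} applies otherwise. By \eqref{eq:mono}, $f(X\mid Y)=1$.
\end{proof}

\subsection{Rankings with three classes}

Three-valued simple games \cite{Musegaas} give rankings in $\RR_3$, and Example \ref{ex:basic} suggests that more solutions are available there. Farey fractions enter the next result much as they do in the description of consistent orders on multisets over three objects by Sertel and Slinko \cite{SS}. We write $\varphi$ for Euler's totient function.

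\begin{theorem}\label{th:three}
Let $n\ge3$. A solution on $\RR_3$ satisfies TR, SDes, Sym and CA if and only if it is $R_\alpha$ for some $0<\alpha<1$. The number of these solutions is $1+2\sum_{d=2}^{m}\varphi(d)$.
\end{theorem}
\begin{proof}
Give the first, second and third classes the weights $1$, $\alpha$ and $0$. The difference between the scores of $i$ and $j$ is the sum, over $S$, of the weight of $S\cup i$ minus that of $S\cup j$. So the transitive solution $R_\alpha$ satisfies SDes and Sym. If the discriminating coalitions meet three classes, their mutual order determines their weights. If they meet at most two, the comparison is decided by counting in the best class they meet. Hence CA holds.

Conversely, let $R$ satisfy the axioms. Let $a$, $-a-b$ and $b$ be the differences between the multiplicities of $3$, $2$ and $1$ in $x$ and in $y$. If $ab\le0$, then, after sorting, one of $x,y$ is entrywise at least the other. In this case CA, SDes and Sym determine $f$. By taking opposites, it remains to consider $a,b>0$. On the set $Q$ of nonzero pairs of nonnegative integers $(a,b)$ with $a+b\le m$, define
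\[
g(a,b)=f(3^a,1^b\mid2^{a+b}),\qquad\mu(a,b)=\frac a{a+b}.
\]
We have to find $\alpha\in(0,1)$ with $g=\operatorname{sgn}(\mu-\alpha)$.

Suppose that $p,q,p+q\in Q$. One of the summands, say $q$, has coordinate sum at most $m/2$. Pad the profile of $p$ with the value $2$, and turn as many of the added entries of $x$ into $3$ and $1$ as $q$ prescribes. Lemma \ref{lem:add} gives an \emph{addition rule}: if $g(p)$ and $g(q)$ are both nonnegative (both nonpositive), then so is $g(p+q)$, and it is zero only if both are. The rule extends to longer sums, since the partial sums of an element of $Q$ stay in $Q$.

We maintain a basis $p,q\in Q$ of $\mathbb Z^2$ with $\mu(p)>\mu(q)$, such that $g=1$ wherever $\mu\ge\mu(p)$ and $g=-1$ wherever $\mu\le\mu(q)$. By SDes we may start with $p=(1,0)$ and $q=(0,1)$. The points with $\mu(q)<\mu<\mu(p)$ are combinations of $p$ and $q$ with positive integer coefficients. If $p+q\notin Q$, there are none in $Q$, and any $\alpha$ strictly between $\mu(q)$ and $\mu(p)$ works.

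Otherwise, each of these points is a nonnegative integer combination of $p$ and $p+q$, or of $p+q$ and $q$. If $g(p+q)=0$, the addition rule shows that $\alpha=\mu(p+q)$ works. If $g(p+q)=1$, it allows us to replace $p$ by $p+q$. If $g(p+q)=-1$, it allows us to replace $q$ by $p+q$. The process stops because the coordinate sums increase.

Finally, $R_\alpha$ determines, and is determined by, the position of $\alpha$ relative to the values of $\mu$ in $(0,1)$. These are the $\Phi=\sum_{d=2}^m\varphi(d)$ reduced fractions with denominator at most $m$. There are $2\Phi+1$ positions.
\end{proof}

For $n=3,4,5$ there are thus $3$, $11$ and $43$ solutions. Lex-cel corresponds to $\alpha<1/m$ and dual-lex to $\alpha>1-1/m$. By Theorem \ref{th:five}, none of the others extends to $\RR_4$ with the same four properties.

\subsection{Solutions without symmetry}\label{sec:nosym}

From now on the domain is $\RR$ and $V=\mathbb R$. Without Sym the functions $f_\sigma$ may differ, so we work with the sets
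\[
\cP=\{z:f_\sigma(z)=1\text{ for all }\sigma\}\ \subseteq\ \cW=\{z:f_\sigma(z)\ge0\text{ for some }\sigma\}.
\]
A \emph{widening} of $z$ at $S$ strictly raises $x_S$, strictly lowers $y_S$, and changes nothing else. Under CA, we call a profile \emph{generic} if all its entries are distinct. Under Sep, we ask only that some coordinate is not tied and that the entries at the non-tied coordinates are distinct. Part (c) of the next lemma is a variant of Arrow's argument for spreading decisiveness from one pair to all pairs \cite{Arrow}.

\begin{lemma}\label{lem:widen}
Let $R$ satisfy SDes, and CA or Sep. Assume either TR, or both M and TA.
\begin{enumerate}
\item[(a)] We have $z\notin\cP$ if and only if $\bar z\in\cW$. Every profile with a gain and no loss is in $\cP$.
\item[(b)] If $[u,u']_k$ and $[u',u'']_k$ are in $\cP$, then $[u,u'']_k\in\cW$. Under TR, it is in $\cP$.
\item[(c)] Every widening of a profile in $\cW$ is in $\cP$.
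\item[(d)] A generic profile in $\cW$ is in $\cP$. Hence, for generic $z$, exactly one of $z,\bar z$ is in $\cP$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:odd} and SDes, and part (b) from Lemma \ref{lem:triple}. Part (d) follows from (a) and (c), since a small widening of a generic profile at a non-tied coordinate changes no $f_\sigma$.

To prove (c), fix $S$. To \emph{improve} an entry means to raise $x_S$ or to lower $y_S$ strictly. Under M,
\begin{equation}\label{eq:M}
\text{if $f_\sigma(z)=0$, then raising $x_S$ gives $f_\sigma=1$, and raising $y_S$ gives $f_\sigma=-1$.}
\end{equation}
Indeed, we may give the nondiscriminating coalition $N$ the value of the entry concerned, so that every increase changes the ranking.

Suppose that $f_\sigma(z)=1$, or that TR holds and $f_\sigma(z)\ge0$. Write $z=[u,u']_k$, so that one of the two entries at $S$ belongs to $u$ and the other to $u'$. Improving the entry of $u'$ gives a profile $[u,u'']_k$, where $[u',u'']_k$ has one gain and no loss. By Lemma \ref{lem:triple} and SDes, $f_{\sigma(2\,k)}\ge0$ at the improved profile. Similarly, Lemma \ref{lem:triple} applied to $\sigma\rho^{-1}$ shows that improving the entry of $u$ gives $f_{\sigma(1\,k)}\ge0$. Under TR, both inequalities are strict. Thus each of the generators $(1\,k)$, $(2\,k)$ can be appended to $\sigma$ by making an arbitrary improvement of one designated entry. For each $k$, the two generators designate different entries.

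Now let $f_\sigma(z)\ge0$, let $z'=(x',y')$ be a widening of $z$ at $S$, and let $\sigma'$ be any permutation. Write $\sigma^{-1}\sigma'$ as a word in the generators whose last two letters designate $y_S$ and then $x_S$. Follow the word using small improvements, and in the last two steps move these entries to $y'_S$ and $x'_S$. Under M and TA, if the current comparison is $0$ before a step, first make it $1$ by a small increase of $x_S$, using \eqref{eq:M}. We obtain $f_{\sigma'}(z')\ge0$ for every widening $z'$ and every $\sigma'$, with strict inequality under TR.

Under M and TA, suppose that $f_{\sigma'}(z')=0$. By \eqref{eq:M}, a small increase of $y'_S$ then gives a widening of $z$ with $f_{\sigma'}=-1$, which we have just excluded.
\end{proof}

We say that $R$ \emph{refines} a solution if, at every ranking, each strict preference of that solution is a strict preference of $R$. The first step of the next proof is the ultrafilter argument for Arrow's theorem \cite{KS}, applied to positions as in \cite{Gevers,Roberts}. The fourth step offsets losses one at a time, in the manner of Hammond \cite{Hammond}.

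\begin{theorem}\label{th:refine}
Let $n\ge3$ and let $R$ be a solution on $\RR$ satisfying SDes and CA. If $R$ satisfies TR, or both M and TA, then $R$ refines lex-cel or $R$ refines dual-lex.
\end{theorem}
\begin{proof}
We use only ordinal invariance, rearrangements, and parts (a)--(d) of Lemma \ref{lem:widen}. They imply the following rule.
\begin{itemize}
\item[$(*)$] Let $z\in\cW$ have a tie. If we widen $z$ at another coordinate, however slightly, and replace the tie by any gain, then the result is in $\cW$.
\end{itemize}
Indeed, the widened profile is in $\cP$ by (c). Rearrange it as $[u,u']_3$ with the two copies of the tied value $c$ at $x_{\{3\}}$ and $y_\emptyset$. Both are entries of $u'$. Replace them by $c'$ and $c''$, respectively, where $c'>c''$, to obtain $u''$. Apart from ties, $[u',u'']_3$ consists of $(c',c)$ and $(c,c'')$. These rearrange to a tie and a gain, so this profile is in $\cP$. Now (b) gives $(*)$.

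\smallskip\noindent\emph{Step 1: one position decides on staircases.}
A \emph{staircase} is a profile without ties whose $m$ intervals are pairwise disjoint. Number them $1,\dots,m$ from the top. Whether a staircase is in $\cP$, or equivalently in $\cW$, depends only on the set of positions of its gains. Let $\mathcal G$ be the family of sets for which it is. By (d), $\mathcal G$ contains exactly one of any two complementary sets. It is closed under supersets, because turning a loss into a gain over the same interval is a widening.

Let $A,B\in\mathcal G$. Take $u,u',u''$ whose three entries at the $t$-th coordinate are distinct and close to $-t$. We can order these entries so that $[u,u']_3$, $[u',u'']_3$ and $[u,u'']_3$ show, respectively,
\[
\text{gain, gain, gain on }A\cap B;\quad\text{gain, loss, loss on }A\setminus B;\quad\text{loss, gain, loss outside }A.
\]
The first two staircases are in $\cP$, so $A\cap B\in\mathcal G$ by (b). Thus $\mathcal G$ is an ultrafilter on a finite set, and it consists of the sets containing a fixed position $r$.

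\smallskip\noindent\emph{Step 2: this position is the first or the last.}
Suppose that $1<r<m$, and take a staircase whose only gain is in position $r$. Widen its top loss to a tie, and use $(*)$ to replace that tie by a gain below all other entries. The result is a staircase in $\cW$ whose gains are in positions $r-1$ and $m$. This contradicts Step 1.

The map $(x,y)\mapsto(-y,-x)$ carries $\cP$ and $\cW$ to the corresponding sets of the dual solution. It preserves gains, losses, opposites and widenings, and it sends $[u,u']_k$ to $[-u',-u]_k$. So (a)--(d) hold for the dual too, with the positions reversed. It suffices to assume $r=1$ and prove that $R$ refines lex-cel.

\smallskip\noindent\emph{Step 3: one gain against one loss.}
Let $z$ have one gain, one loss lying strictly below it, and ties elsewhere. If $z\notin\cP$, then $\bar z\in\cW$. By $(*)$ we can replace the ties of $\bar z$ by disjoint gains below the other entries. This gives a staircase in $\cW$ with a loss in position $1$, a contradiction. Hence $z\in\cP$.

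\smallskip\noindent\emph{Step 4: if $\max x>\max y$, then $z=(x,y)\in\cP$.}
Let $x_S=\max x$ and $b=\max y$, and write $z=[u,u']_3$. Start with a profile having a gain at $S$ over a closed subinterval of $(b,x_S)$, and the tie $(u_T,u_T)$ at every $T\ne S$. It is in $\cP$. We treat the coordinates $T\ne S$ with $u_T\ne u'_T$ one by one, always keeping the gain at $S$ inside $(b,x_S)$.

Write the current profile as $[w,w']_3$. Obtain $w''$ from $w'$ by changing the entry at $T$ to $u'_T$, and by moving the entry at $S$ slightly so as to lengthen the gain. Then $[w',w'']_3$ has a gain above $b$ at $S$, the pair $(x_T,y_T)$ at $T$, and ties elsewhere. If this pair is a loss, it lies in $(-\infty,b]$. So $[w',w'']_3\in\cP$ by (a) or Step 3. By (b), $[w,w'']_3\in\cW$, and a slight widening at $S$ brings it into $\cP$. When all coordinates have been treated, $z$ is a widening of the current profile at $S$. Hence $z\in\cP$.

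\smallskip\noindent\emph{Step 5: conclusion.}
Suppose that lex-cel strictly prefers the first player at $z$. Rearrange $z$ so that all values common to the two multisets are paired in ties. Among the other coordinates, the largest entry of $x$ then exceeds every entry of $y$. If $z\notin\cP$, apply $(*)$ to $\bar z$, replacing its ties by gains below all entries and making only slight widenings. We obtain a profile in $\cW$ whose opposite is in $\cP$ by Step 4. This contradicts (a).
\end{proof}

We now relate these results to IWS. The argument for the next lemma is the one used in \cite[Theorem 2]{SAM25} with a different set of axioms.

\begin{lemma}\label{lem:sym}
A solution on $\RR$ that satisfies SDes, IWS, and CA or Sep also satisfies Sym.
\end{lemma}
\begin{proof}
Suppose that all CP-comparisons of $i$ and $j$ are tied and that $iP^\succsim j$. Move all nondiscriminating coalitions to a new top class, which preserves this preference. The last class now contains a pair $S\cup i$, $S\cup j$. Split off $S\cup i$ as a new last class. By IWS, $i$ is still strictly preferred, whereas SDes requires $j$ to be.
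\end{proof}

\begin{corollary}\label{cor:equiv}
Let $n\ge3$ and let $R$ be a solution on $\RR$ satisfying SDes and CA. The following are equivalent:
\begin{enumerate}
\item[(i)] $R$ is lex-cel or dual-lex;
\item[(ii)] $R$ satisfies Sym and TR;
\item[(iii)] $R$ satisfies Sym, M and TA;
\item[(iv)] $R$ satisfies IWS or IBS.
\end{enumerate}
In (iv), IWS corresponds to lex-cel and IBS to dual-lex.
\end{corollary}
\begin{proof}
Lex-cel and dual-lex satisfy Sym and TR. They are indifferent only when $x$ and $y$ are equal as multisets, so they satisfy M. Since $\sum_hi_h=\sum_hj_h$, the first difference never occurs in the last class, nor the last difference in the first class. This gives IWS and IBS, respectively. Thus (i) implies the other statements.

By Sym and CA, $R$ is indifferent whenever $x$ and $y$ are equal as multisets. So each of (ii) and (iii) implies (i), by Theorem \ref{th:refine}.

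Assume IWS. By Lemma \ref{lem:sym} and CA, $R$ is indifferent whenever lex-cel is. Suppose that lex-cel prefers $i$ to $j$ because of the class $\Sigma_h$, and merge all later classes. After sorting, the resulting profile has a gain and no loss. So $i$ is strictly preferred there, by CA and SDes, and at the original ranking, by IWS. Hence $R=R_{le}$. The case of IBS is dual.
\end{proof}

\subsection{Solutions without anonymity}

We now keep only TR, SDes and Sep. None of these asks for equal treatment of players or of coalitions.

\begin{theorem}\label{th:linear}
Let $n\ge3$. A rule on linear rankings extends to a solution on $\RR$ satisfying TR, SDes and Sep if and only if it is one of the rules $R_Z^\up$, $R_Z^\dn$, $E_1$, $E_2$ of Definition \ref{def:linear}. There are exactly $2^n-2$ such rules.
\end{theorem}
\begin{proof}
($\Leftarrow$) To extend $R_Z^\up$ or $R_Z^\dn$, apply lex-cel or dual-lex counting only coalitions with size in $Z$, and break the remaining ties by lex-cel. The three axioms hold.

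For $E_1$ and $E_2$, let $v$ induce the ranking and put $a_i=v(\{i\})$ and $b_i=v(N\setminus\{i\})$. Order the players lexicographically by
\[
(\operatorname{sgn}(a_i-b_i),\,a_i,\,-b_i)\qquad\text{or}\qquad(\operatorname{sgn}(a_i-b_i),\,-b_i,\,a_i),
\]
respectively, and break the remaining ties by lex-cel. This is transitive. If $i$ is strictly more desirable than $j$, every component weakly favours $i$ and lex-cel strictly does, so SDes holds. If exactly one of $a_i=a_j$ and $b_i=b_j$ holds, the other CP-comparison decides, whatever the tied value. If both hold, lex-cel decides. If neither holds, the order of four contested coalitions decides. So Sep holds.

\smallskip
($\Rightarrow$) Let $R$ satisfy the axioms. For a fixed $k$, view $[u,u']_k$ as the \emph{move} from $u'$ to $u$. A gain is an upward displacement at a coordinate without $k$, and a downward displacement at a coordinate containing $k$. By Lemma \ref{lem:widen}(b), a succession of moves in $\cP$ is a move in $\cP$.

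For $S\ne T$ and nondegenerate compact intervals $I,J$, write $(S,I)>(T,J)$ if the profile with a gain over $I$ at $S$, a loss over $J$ at $T$ and ties elsewhere is in $\cP$. By Sep, the values of the ties do not matter. If the four endpoints are distinct, exactly one of $(S,I)>(T,J)$ and $(T,J)>(S,I)$ holds, by Lemma \ref{lem:widen}(d). We record three facts.
\begin{enumerate}
\item[(F1)] The relation $(S,I)>(T,J)$ survives enlarging $I$ and shrinking $J$. To see this, precede and follow the move by moves made of gains only.
\item[(F2)] For distinct $S,T,U$, the relations $(S,I)>(T,J)$ and $(T,J)>(U,H)$ imply $(S,I)>(U,H)$. Indeed, the second move returns coordinate $T$ to its initial value.
\item[(F3)] Let $z$ have a gain over $I$ at $S$. Suppose that $I$ can be cut into consecutive pieces so that each loss $(T,J)$ of $z$ has its own piece $I_T$ with $(S,I_T)>(T,J)$. Then $z\in\cP$. Indeed, traverse the pieces in order, each together with its loss if it has one, and then make the other gains.
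\end{enumerate}

\noindent\emph{Step 1: a preorder on the coordinates.}
Write $S\up T$ if $(S,I)>(T,J)$ whenever $\max I>\max J$. Write $S\dn T$ if this holds whenever $\min I<\min J$. By (F1) and ordinal invariance, each condition can be tested on a single pair of disjoint intervals. Consequently,
\begin{equation}\label{eq:alt}
\text{exactly one of $S\up T$ and $T\dn S$ holds.}
\end{equation}
By (F2), both $\up$ and $\dn$ are transitive on triples of distinct coordinates.

Put $S\sqsupseteq T$ if $S=T$, $S\up T$ or $S\dn T$. This relation is total by \eqref{eq:alt}, and its strict part $S\sqsupset T$ means that both $S\up T$ and $S\dn T$. It is also transitive. Otherwise there are distinct coordinates with $S\sqsupseteq T\sqsupseteq U\sqsupset S$. Say that $S\up T$; the case $S\dn T$ is symmetric. Then $U\up T$, so $T\dn U$ fails and $T\up U$ holds. Hence $S\up U$, contradicting $U\sqsupset S$.

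By \eqref{eq:alt}, two distinct equivalent coordinates are related in both directions by $\up$, or in both directions by $\dn$, and not by both. Among three equivalent coordinates, two of the pairs have the same type, and transitivity gives that type to the third pair. So each equivalence class has a single type. We assign the type $\up$ to classes with one member.

The set $\cP$ is invariant under permutations of $K$, and any two coordinates of equal size are exchanged by such a permutation. They are therefore equivalent. In particular, the top class is $\{S:|S|+1\in Z\}$ for some non-empty $Z\subseteq\{1,\dots,n-1\}$.

\smallskip\noindent\emph{Step 2: higher classes prevail.}
Let $S\sqsupset T$. Suppose that $T\ne K\setminus S$, or that a third coordinate $U$ satisfies $S\sqsupseteq U\sqsupseteq T$. We claim that $(S,I)>(T,J)$ for all $I,J$.

If $T\ne K\setminus S$, choose $k$ in both or in neither of $S,T$. A gain at $S$ and a loss at $T$ are then displacements in opposite directions. By (F1) we may assume that $J\supseteq I$. Cut both intervals at the midpoint of $I$. The move splits into two. One pairs the upper part of $I$ with the lower part of $J$, and is in $\cP$ because $S\up T$. The other pairs the lower part of $I$ with the upper part of $J$, and is in $\cP$ because $S\dn T$.

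If $T=K\setminus S$, then $U$ is the complement of neither. If $S\sqsupset U$, choose $H$ containing $J$ in its interior. Otherwise $U\sqsupset T$, and we choose $H$ in the interior of $I$. In both cases $(S,I)>(U,H)>(T,J)$, by the previous paragraph and the definition of $\sqsupseteq$. The claim follows from (F2).

\smallskip\noindent\emph{Step 3: the ordinary case.}
Let $z$ come from a linear ranking, so that its entries are distinct. Suppose that Step 2 applies to every $S$ in the top class and every $T$ outside it, and that the top class has type $\up$. After passing to $\bar z$ if necessary, the largest entry at the coordinates of this class is some $x_S$. Cut the gain at $S$ into $m$ pieces, at points close to $x_S$. Each piece prevails over each loss in the top class by the definition of $\up$, and over each other loss by Step 2. By (F3), $z\in\cP$. So $R$ agrees with $R_Z^\up$ on linear rankings. If the type is $\dn$, cutting close to the smallest entry gives $R_Z^\dn$ in the same way.

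\smallskip\noindent\emph{Step 4: the remaining case.}
If Step 2 does not apply to all these pairs, the first two classes are $\{S\}$ and $\{T\}$, with $T=K\setminus S$. Since coordinates of equal size are equivalent, $\{S,T\}=\{\emptyset,K\}$. By Step 2, every gain at $S$ or at $T$ prevails over every loss at any third coordinate.

Let $z$ have distinct entries and, without loss of generality, a gain over $I$ at $S$. If it has a gain at $T$, then $z\in\cP$ by (F3). Suppose that it has a loss over $J$ at $T$. Exactly one of $(S,I)>(T,J)$ and $(T,J)>(S,I)$ holds. By ordinal invariance, it still holds if the prevailing interval is slightly shortened. The piece cut off can be subdivided to offset all losses at the other coordinates. By (F3), $z\in\cP$ in the first case and $\bar z\in\cP$ in the second.

As $S\sqsupset T$, the first case occurs unless $I$ lies in the interior of $J$. All such nested configurations are ordinally equivalent. If the first case occurs for them too, then $S$ always decides and the rule is $R^\up_{\{|S|+1\}}$. Otherwise, the player favoured at $S$ loses precisely in the nested configurations. For $S=\emptyset$, this says that, given $a_i>a_j$, player $j$ is preferred exactly when $b_j<a_j<a_i<b_i$. That is $E_1$. For $S=K$, it says that, given $b_i<b_j$, player $j$ is preferred exactly when $a_i<b_i<b_j<a_j$. That is $E_2$.

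\smallskip\noindent\emph{Step 5: counting.}
On staircases, $R_Z^\up$ follows the highest interval among the coordinates $S$ with $|S|+1\in Z$, and $R_Z^\dn$ follows the lowest. So the only coincidences among these $2(2^{n-1}-1)$ rules are $R_Z^\up=R_Z^\dn$ for $Z=\{1\}$ and for $Z=\{n-1\}$. The rules $E_1$ and $E_2$ agree with these two, respectively, on staircases, but differ from them in the nested configurations. The total is $2(2^{n-1}-1)-2+2=2^n-2$.
\end{proof}

\subsection{An axiomatic characterization of the $L^{(1)}$ solution}

Theorem 4.4 of \cite{AFM} characterizes $L^{(1)}$ by SDes, $k$-DD, IWS, Sym, per-size coalitional anonymity and consistency after indifference. Lemma \ref{lem:cancel} allows us to use TR and Sep in place of the last three.

\begin{theorem}\label{th:L1}
Let $n\ge3$. The only solution on $\RR$ satisfying TR, SDes, Sep, $k$-DD and IWS is $L^{(1)}$. With IBS in place of IWS, the only solution is $L^{(1)}_*$.
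\end{theorem}
\begin{proof}
By duality it suffices to prove the first statement. The solution $L^{(1)}$ orders matrices lexicographically, so it satisfies TR, and we have already seen that it satisfies Sep. The axiom $k$-DD holds by inspection of the first column. If $i$ is strictly more desirable than $j$, then all the best contested coalitions contain $i$, which gives SDes. Finally, $M^i$ and $M^j$ have equal row sums, so their first difference is not in the last column, which gives IWS.

It remains to show that the axioms determine every comparison. Sym holds by Lemma \ref{lem:sym}, so Lemmas \ref{lem:neutral} and \ref{lem:cancel} apply. Suppose that two non-tied coordinates $S,T$ of equal size satisfy $x_S=y_T$. Replacing this common value by $y_S$ preserves $f$ and reduces the number of non-tied coordinates. We may therefore assume that no such pair exists.

If all coordinates are tied, then $f=0$. Otherwise, let $t$ be the largest entry at a non-tied coordinate. By Sep, we may place all ties and all nondiscriminating coalitions below $t$. For each size, the coalitions of value $t$ now all contain the same one of the two players. Merge all classes below $t$. By SDes or $k$-DD, the player who has the smallest coalition of value $t$ is strictly preferred in the resulting ranking with two classes. By IWS, the same holds before merging.
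\end{proof}

\section{Comparison between the axioms}\label{sec:logic}

The following solutions show that none of the axioms in Theorems \ref{th:five}--\ref{th:linear} can simply be omitted. They exist for every $n\ge3$, and they can be restricted to $\RR_L$ for every $L\ge3$. We use the fact that lex-cel and dual-lex disagree on the profile $(3,1\mid2,2)$ and on some linear rankings.

\medskip\noindent\textbf{Transitivity is not satisfied.} Compare players $1$ and $2$ by lex-cel, and all other pairs by dual-lex. This solution satisfies SDes, Sym, CA, Sep and M, but none of the four conclusions. By Theorem \ref{th:refine}, it has a strict cycle of length three at some ranking in $\RR$.

\medskip\noindent\textbf{Symmetry is not satisfied.} Break the ties of lex-cel in favour of the smaller index. This solution satisfies TR, SDes and CA, and is not listed in Theorem \ref{th:five} or \ref{th:three}. It also shows that Theorem \ref{th:refine} cannot assert equality. By Lemma \ref{lem:sym} it violates IWS. That lemma corrects the statement in \cite[Section 5.2]{AFM} that Sym is independent of SDes, CA and IWS.

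\medskip\noindent\textbf{Neither coalitional anonymity nor separability is satisfied.} Use lex-cel if $N\in\Sigma_1$, and dual-lex otherwise. This solution satisfies TR, SDes and Sym, but none of the four conclusions.

\medskip\noindent\textbf{Strict desirability is not satisfied.} The null solution satisfies TR, Sym, CA and Sep, but not the conclusions of Theorems \ref{th:three}--\ref{th:linear}.

\medskip\noindent\textbf{Only strict preference is transitive.} Prefer $i$ to $j$ strictly when lex-cel and dual-lex both do, and declare indifference when neither player is preferred in this way. This solution satisfies SDes, Sym, CA and Sep. Its strict part is transitive, so it satisfies TA, yet it refines neither lex-cel nor dual-lex. Thus TR cannot be weakened to transitivity of $P^\succsim$, and M is needed alongside TA.

\section{Case study}\label{sec:case}

In \cite[Section 6]{AFM}, following \cite{Musegaas}, the coalitions of $17$ Dutch parties are divided into three classes: those with a majority in both houses, those with a majority in the lower house only, and the rest. Suppose that one wants a solution on all of $\RR_3$ satisfying TR, SDes, Sym and CA. By Theorem \ref{th:three}, the only choice to make is the worth $\alpha$ of controlling the lower house alone.

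Some comparisons do not depend on this choice. The occurrence vectors reported in \cite{AFM} for GrKO and OSF are $(28838,4442,32256)$ and $(28747,3517,33272)$. The difference of their scores is $91+925\alpha$, which is always positive.

Other comparisons do depend on it. Lex-cel ranks OSF above Van Vliet \cite{AFM}, so $R_\alpha$ does too for small $\alpha$. However, Van Vliet has one seat in the lower house and OSF has none. The other parties can assemble exactly $75=40+15+13+5+2$ seats there, one short of a majority. Hence Van Vliet occurs less often in the last class, and is ranked above OSF for $\alpha$ close to $1$.

If the same solution must satisfy these axioms on all rankings with four possible outcomes, then Theorem \ref{th:five} leaves only the two extreme choices.

\section{Final remarks}\label{sec:final}

Corollary \ref{cor:equiv} answers the question on transitivity raised in \cite{AFM} within the class of solutions that satisfy SDes, Sym and CA. For $n\ge3$, such a solution on the full domain is transitive exactly when it satisfies IWS or IBS. Every other monotone solution in this class has a strict cycle on three players at some ranking.

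Several points remain open. Theorem \ref{th:refine} does not describe the possible ways of breaking ties. Theorem \ref{th:linear} describes separable solutions only on linear rankings, and distinct solutions, such as lex-cel and $L^{(1)}$, may have the same restriction. Finally, our proofs use rankings in which a coalition may be worse than one of its subsets. They do not cover solutions defined only on monotonic rankings, the setting of \cite{FM}.

\end{document}
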